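# ON THE SMALLEST THRESHOLD OF SINGLE-LINKAGE CLUSTERING USING KOLMOGOROV-SMIRNOV DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how small the merging threshold of single-linkage clustering can be before a true cluster of data sequences falls apart. For $M$ sequences of length $n$ compared by the Kolmogorov-Smirnov distance, existing bounds require a threshold of order $\sqrt{\log M/n}$. We show that the critical threshold in fact decreases with $M$, and determine it up to absolute constants for all $n$ and $M$. For sequences from one continuous distribution, its order is $n^{-1/2}(\log M)^{-1/6}$ until $\log M$ reaches $n$, and then $(n\log M)^{-1/3}$. It equals the least possible distance $1/n$ once $\log M$ exceeds a constant times $n^2$, and this order is necessary. Above the critical threshold we give matching upper and lower bounds on the logarithm of the error probability, and the exact error exponent when $M$ grows exponentially. The worst-case critical threshold is also determined for clusters of any given diameter.

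***Index Terms*—** Kolmogorov-Smirnov distance, single linkage, connectivity threshold, probability of error, error exponent.

## 1. INTRODUCTION

Data sequences are often grouped according to their unknown generating distributions. When the number of groups is also unknown, a hierarchical agglomerative algorithm merges clusters until all their distances exceed a threshold $d_{th}$. Lowering the threshold helps to separate nearby groups, but risks splitting a true one.

Wang, Liu and Chen [1] established exponential consistency of linkage-based algorithms under the Kolmogorov-Smirnov (KS) distance. For both single linkage (SLINK) and complete linkage (CLINK), the splitting term in their bound is $4M^2e^{-n(d_{th}-d_L)^2/2}$, where $d_L$ is the largest cluster diameter. Singh, Rajagopalan and Bhashyam [2] weakened the separation assumption for SLINK, with a bound that also grows with $M$. With $L=\log M$, the bound of [1] is informative only for $d_{th}>d_L+2\sqrt{L/n}$. It is also remarked in [1] that the KS distance between two sequences is never below $1/n$. We ask where between these two values the critical threshold lies.

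For $d_L=0$, the answer is of order

$$
d_\star\asymp\begin{cases}n^{-1/2}L^{-1/6},&L\le n,\\ (nL)^{-1/3},&n\le L\le n^2,\\ 1/n,&L\ge n^2.\end{cases}\tag{1}
$$

CLINK behaves in the opposite way. It needs every pairwise distance to be at most $d_{th}$. The numbers of samples below the population median are independent binomials, so their range forces a threshold of order $\min\{1,\sqrt{L/n}\}$.

The critical threshold of SLINK is the longest edge of a random minimal spanning tree. Penrose [3] found its law for Gaussian points in a fixed dimension. In infinite dimension, the closest work concerns the rate of clustering in Strassen's law [4–6]. In our normalization, that rate places $M$ Brownian paths within order $L^{-1/6}$ of a Cameron-Martin ball. It thus anticipates the sufficiency half of the first line of (1) when $n\to\infty$ is taken first. Gaussian approximation does not cover the range of (1), since its error over $M$ sequences is of order $(L+\log n)/n$ [7], which exceeds $d_\star$ once $L\gg n^{3/7}$. Clustering with $L$ proportional to $n$ is studied in [8], where the question is the length needed to distinguish different sources.

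Our estimates are non-asymptotic and use no Gaussian approximation. The constant factor in (1) is not identified.

Section 2 describes the model. Section 3 recalls SLINK and develops three lemmas. Sections 4 and 5 treat homogeneous and composite clusters, respectively.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Preliminaries of KS distance

Write $F_p$ for the cumulative distribution function (c.d.f.) of $p$, and $d_{KS}(p,q)=\sup_a|F_p(a)-F_q(a)|$. A sequence $\mathbf x$ is identified with its empirical distribution, and its sorted samples are $x_1<\dots<x_n$. If the samples are i.i.d. from $p$, then [9]

$$
P(d_{KS}(\mathbf x,p)\ge\epsilon)\le2e^{-2n\epsilon^2}.\tag{2}
$$

### 2.2. Clustering Problem

A cluster consists of $M\ge2$ independent sequences. Each has $n\ge2$ i.i.d. samples from a continuous distribution, and these distributions have pairwise KS distances at most $d_L$. Let $P_e$ be the probability that SLINK splits the cluster. Several clusters are considered at the end of Section 5.

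In Sections 3 and 4 the cluster is *homogeneous*, that is, $d_L=0$. Applying the common c.d.f. to all samples almost surely preserves their order. We may therefore take the common distribution to be the uniform distribution $U$ on $[0,1]$, and we set $x_0=0$, $x_{n+1}=1$.

### 2.3. Additional Notations

Logarithms are natural, and $d$ abbreviates $d_{th}>0$. Define

$$
S=\sqrt{nL}+L,\qquad d_\star=\max\{1/n,\,(nS)^{-1/3}\},\qquad \mathcal E=nd^2+dS.
$$

Then $d_\star$ satisfies (1), and

$$
\frac1{nd^2}\le\Big(\frac{d_\star}d\Big)^3dS,\qquad d_\star S\ge L^{1/3}.\tag{3}
$$

In the theorems, $C$ is a sufficiently large absolute constant and $c>0$ is a sufficiently small one. Constants implied by $O(\cdot)$ do not depend on $C$ or $c$.

Let $h$ be the binary entropy and $\mathrm{kl}(\cdot\|\cdot)$ the binary relative entropy. For $R\ge0$ and $0<\tau<1$, define

$$
B(R,\tau)=\inf_{0\le w<p\le1-\tau}\Big\{h(p)-h(p+\tau)+\tau\,\frac{R+h(p)-h(w)}{p-w}\Big\}.\tag{4}
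$$

This function is concave and nondecreasing in $R$. Since $h(u)+2u^2$ is concave, the expression in braces is at least $2\tau^2+\tau(2\sigma+R/\sigma)$, where $\sigma=p-w\le1$. Hence

$$
B(R,\tau)\ge2\tau^2+\tau\max\{2\sqrt{2R},\,R\}.\tag{5}
$$

For a distribution $Q$ on $[0,1]$ with density $q$, let $D(Q)=\int q\log q$. For $r\ge2/n$, define

$$
I_r(\mathbf x)=n\min\{D(Q):d_{KS}(\mathbf x,Q)\le r\}.
$$

The sublevel sets of $D$ are weakly compact, and weak convergence to a continuous c.d.f. is uniform. Thus the minimum is attained, and $I_r$ is lower semicontinuous.

## 3. SLINK AND THE GEOMETRY OF A CLUSTER

Call two sequences *adjacent* if their KS distance is at most $d$. SLINK outputs the connected components of this graph. We will prove connectivity by showing that each sequence far from $U$ has a neighbor with a smaller value of $I_r$.

The first lemma uses a dyadic scheme, as in [7], and an analogue of soft thresholding [10]. Its first inequality is a standard type of small-ball bound, proved here for completeness. The second is the main estimate.

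**Lemma 1.** *There is an absolute constant $C_1$ such that, for $r\ge2/n$ and $\mathbf x$ generated by $U$,*

$$
P(d_{KS}(\mathbf x,U)\le r)\ge e^{-C_1/(nr^2)},\tag{6a}
$$
$$
E\,e^{I_r(\mathbf x)}\le e^{C_1/(nr^2)}.\tag{6b}
$$

*Proof.* Let $N=n+1$. Starting from $[0,N]$, split each index interval $[i,j]$ of length $J=j-i\ge2$ at $m=\lfloor(i+j)/2\rfloor$. Write $J'=m-i$ and $J''=j-m$. At depth $t\ge0$ there are at most $2^t$ such nodes, and each has $J\le J_t:=2N2^{-t}$.

The spacings of $\mathbf x$ are Dirichlet distributed, so the ratios $w=(x_m-x_i)/(x_j-x_i)$ are independent $\mathrm{Beta}(J',J'')$ variables. The density of $\xi=\log\frac w{1-w}$, written as a function of $w$, is

$$
\psi(w)=\frac{\Gamma(J)}{\Gamma(J')\Gamma(J'')}w^{J'}(1-w)^{J''}.
$$

Put $w_0=J'/J$. Stirling's formula and Pinsker's inequality give

$$
\psi(w_0)\le\sqrt J/2,\qquad \frac{\psi(w)}{\psi(w_0)}=e^{-J\,\mathrm{kl}(w_0\|w)}\le e^{-2J(w-w_0)^2}.\tag{7}
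$$

Define

$$
\rho_t=\frac{J_t}{(nr)^2},\qquad \delta_t=\frac{nr}{26}\min\{\rho_t,\rho_t^{-1}\}^{1/4},\qquad \eta_t=\frac{\delta_t}{\sqrt{J_t}},
$$

and $k_t=\delta_0+\dots+\delta_t$, with $k_{-1}=0$. Summing two geometric series gives $k_t\le nr/2$. Since $2^t\le4/(nr^2\rho_t)$ and the $\rho_t$ form a geometric progression,

$$
\sum_t2^t\frac{e^{-\eta_t^2}}{\eta_t}\le\frac{104}{nr^2}\Big(\sum_{\rho_t\ge1}\rho_t^{-1/4}+\sum_{\rho_t<1}\rho_t^{-3/4}e^{-1/(676\sqrt{\rho_t})}\Big)=O\Big(\frac1{nr^2}\Big).\tag{8}
$$

Also, $i/n\in[i/N,(i+1)/N]$ for $0\le i\le n$. Monotonicity of $F_Q$ therefore gives

$$
\max_i|NF_Q(x_i)-i|\le nr/2\ \Longrightarrow\ d_{KS}(\mathbf x,Q)\le\frac{nr/2+1}N\le r.\tag{9}
$$

*Proof of (6a).* Consider a node of depth $t$, and suppose $p=w_0-\delta_t/J$ is positive. Integrating $d\psi/d\xi=(J'-Jw)\psi$ yields

$$
\psi(p)\ge\delta_tP(w<p),\qquad \psi(w_0)-\psi(p)\le\delta_tP(p\le w\le w_0).
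$$

Hence $P(w<p\mid w\le w_0)\le\psi(p)/\psi(w_0)\le e^{-2\eta_t^2}$. If $p\le0$, this probability is zero. The upper tail is symmetric, so

$$
P(|Jw-J'|\le\delta_t)\ge1-e^{-2\eta_t^2}.
$$

The errors $e_i=Nx_i-i$ satisfy $e_m=(1-w)e_i+we_j+(Jw-J')$. If $|Jw-J'|\le\delta_t$ at every node, induction gives $|e_m|\le k_t$, and (9) applies with $Q=U$. Now (6a) follows from independence, (8), and $-\log(1-e^{-2\eta^2})=O(\eta^{-1}e^{-\eta^2})$.

*Proof of (6b).* Set $z_0=0$ and $z_N=N$. At a node of depth $t$, let $z_m$ be the point of $[m-k_t,m+k_t]$ nearest to $z_i+w(z_j-z_i)$. Inductively, $|z_i-i|$ and $|z_j-j|$ are at most $k_{t-1}$, and $z_i<z_m<z_j$.

Let $F_Q$ interpolate the points $(x_i,z_i/N)$ linearly. By (9) and the chain rule for relative entropy,

$$
I_r(\mathbf x)\le ND(Q)=\sum_{\text{nodes }v}c_v,\qquad c_v=(a+b)\,\mathrm{kl}(p\|w),
$$

where $a=z_m-z_i$, $b=z_j-z_m$ and $p=a/(a+b)$.

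Condition on the ratios at smaller depths, which fixes $z_i$ and $z_j$. We have $c_v=0$ unless $z_m=m\pm k_t$. Consider the case $z_m=m-k_t$. Then $a,b,p$ take fixed values, $w\le p$, and

$$
a\le J'-\delta_t,\qquad b\ge J''+\delta_t,\qquad p\le w_0-\delta_t/J.
$$

Consequently,

$$
\psi(w)e^{c_v}=\psi(p)\Big(\frac wp\Big)^{J'-a}\Big(\frac{1-p}{1-w}\Big)^{b-J''}\le\psi(p)\Big(\frac{w(1-p)}{p(1-w)}\Big)^{\delta_t}.
$$

The integral of the right side over $\xi\le\log\frac p{1-p}$ is $\psi(p)/\delta_t$. By (7), this is at most $e^{-2\eta_t^2}/(2\eta_t)$.

The case $z_m=m+k_t$ is symmetric. The conditional mean of $e^{c_v}$ is therefore at most $1+e^{-2\eta_t^2}/\eta_t$. Multiplying over the nodes and using (8) proves (6b). □

**Lemma 2.** *Let $r\ge4/n$ and $A=4C_1/(nr^2)$. If $\mathbf y$ is generated by $U$ and $D(Q)<\infty$, then*

$$
P(d_{KS}(\mathbf y,Q)\le r)\ge e^{-nD(Q)-A}.
$$

*Proof.* View $[0,1]$ as a circle. Let $\mathcal K$ be the set of sequences whose empirical mass on every arc is within $r$ of the length of the arc. Then

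$$
\{d_{KS}(\cdot,U)\le r/2\}\subseteq\mathcal K\subseteq\{d_{KS}(\cdot,U)\le r\},
$$

so $U^n(\mathcal K)\ge e^{-A}$ by (6a). Since $\mathcal K$ is invariant under rotations, each unsorted sample remains uniform under $U^n(\cdot\mid\mathcal K)$.

Let $\nu$ be $Q^n$ conditioned on $F_Q(\mathbf y)\in\mathcal K$. Every marginal of $\nu$ is then $Q$. Its relative entropy with respect to $U^n$ is therefore exactly $nD(Q)-\log U^n(\mathcal K)$. The measure $\nu$ is supported on $\{d_{KS}(\mathbf y,Q)\le r\}$, so the data processing inequality gives the claim. □

The last lemma measures how much $D$ can be lowered in one step. It clips a likelihood ratio, a device from robust testing [11].

**Lemma 3.** *Let $D(Q)<\infty$ and $0<\tau<1$. There is $Q'$ with $d_{KS}(Q,Q')\le\tau$ such that either $Q'=U$ or*

$$
D(Q)\ge D(Q')+B(D(Q'),\tau).
$$

*Proof.* If $\int(q-1)_+\le\tau$, take $Q'=U$. Otherwise choose $0<a<1<b$ with $\int(q-b)_+=\int(a-q)_+=\tau$, and let $q'=\min\{b,\max\{a,q\}\}$. This is a density at total variation distance $\tau$ from $q$.

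Put $w=(1-a)/(b-a)$ and $p=wb>w$, so that $1-p=(1-w)a$. Since $q'$ takes values in $[a,b]$ and has mean one, the sets $\{q'=b\}$ and $\{q'=a\}$ have lengths at most $w$ and $1-w$. In particular, $\tau\le1-p$.

Let $\phi(u)=u\log u$. Convexity gives

$$
D(Q')\le w\phi(b)+(1-w)\phi(a)=\mathrm{kl}(p\|w).
$$

Apply Jensen's inequality to $q$ on each of the two sets, padded to lengths $w$ and $1-w$ with the constant values $b$ and $a$. This gives

$$
\begin{aligned}D(Q)-D(Q')&\ge w\Big[\phi\Big(b+\frac\tau w\Big)-\phi(b)\Big]+(1-w)\Big[\phi\Big(a-\frac\tau{1-w}\Big)-\phi(a)\Big]\\&=\mathrm{kl}(p+\tau\|w)-\mathrm{kl}(p\|w).\end{aligned}
$$

Because $\mathrm{kl}(u\|w)=h(w)-h(u)+(u-w)h'(w)$, the last difference equals the expression in braces in (4) at $R=\mathrm{kl}(p\|w)$. Monotonicity of $B$ in $R$ completes the proof. □

## 4. HOMOGENEOUS CLUSTERS

### 4.1. General Thresholds

**Proposition 1.** *Let $r\ge4/n$, $A=4C_1/(nr^2)$ and $\tau=d-2r\in(0,1)$. If $0\le\kappa L\le nB(L/n,\tau)$, then*

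$$
\log P_e\le-\kappa L+(2+\kappa)A+(1+\kappa)\log(1+\kappa).\tag{10}
$$

*Proof.* Sequences with $I_r=0$ are within $r$ of $U$, so they are mutually adjacent. The graph is therefore connected if every sequence with $I_r>0$ has a neighbor with smaller $I_r$. Let $\pi(\mathbf x)$ be the probability that an independent sequence is such a neighbor of $\mathbf x$. Then

$$
P_e\le E\big[M(1-\pi(\mathbf x))^{M-1};\ I_r(\mathbf x)>0\big].
$$

Fix $\mathbf x$ with $I_r(\mathbf x)>0$. Let $Q$ attain $I_r(\mathbf x)$, take $Q'$ from Lemma 3, and put $z=nD(Q')$. Since $B(\cdot,\tau)$ is positive, concave and nondecreasing, both cases of that lemma give

$$
I_r(\mathbf x)>z,\qquad I_r(\mathbf x)\ge z+\kappa\min\{z,L\}.
$$

Any $\mathbf y$ within $r$ of $Q'$ is adjacent to $\mathbf x$ and has $I_r(\mathbf y)\le z$. Thus $\pi(\mathbf x)\ge e^{-z-A}$ by Lemma 2. Writing $u=L-z$, we obtain

$$
M(1-\pi(\mathbf x))^{M-1}\le e^{I_r(\mathbf x)-\kappa L}\exp\big(u+\kappa u_+-\tfrac12e^{u-A}\big).
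$$

Maximizing over $u$ bounds the last factor by $(e^A(1+\kappa))^{1+\kappa}$. Taking expectations and applying (6b) proves (10). □

**Proposition 2.** *Let $k=\lfloor nd\rfloor\ge1$. For integers $1\le s<m\le n-k$,*

$$
-\log P_e\le1+\frac ks\Big(L+\sum_{i=m-s}^{m-1}h'(i/n)\Big)-\sum_{i=m}^{m+k-1}h'(i/n).\tag{11}
$$

*Proof.* The densities $f_i$ of the order statistics $x_i$ satisfy

$$
\frac{f_{i+1}(u)}{f_i(u)}=\frac{n-i}i\cdot\frac u{1-u}=e^{h'(i/n)}\frac u{1-u}.\tag{12}
$$

With $Y=(1-x_m)/x_m$, it follows that

$$
\log EY^s=\sum_{i=m-s}^{m-1}h'(i/n).\tag{13}
$$

Write $T_i=P(x_i\le w)$, and choose $w$ so that $T_m=1/M$. If one sequence has $x_{m+k}\le w$ and all others have $x_m>w$, that sequence is isolated. Hence

$$
P_e\ge MT_{m+k}(1-1/M)^{M-1}\ge e^{-1}T_{m+k}/T_m.
$$

By (12),

$$
\frac{T_{m+k}}{T_m}=\exp\Big(\sum_{i=m}^{m+k-1}h'(i/n)\Big)E[Y^{-k}\mid x_m\le w].
$$

By Jensen's inequality, the conditional mean is at least $E[Y^s\mid x_m\le w]^{-k/s}\ge(M\,EY^s)^{-k/s}$. Now (13) gives (11). □

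We will use the following choice of parameters. For $n\ge16$, let $m=\lceil n/2\rceil$ and $s=\lfloor\min\{\sqrt{nL},n/4\}\rfloor$. Since $h'(u)=O(|u-1/2|)$ on $[1/4,3/4]$,

$$
\frac{L+\log EY^s}s=O\Big(\frac Ls+\frac sn\Big)=O(S/n).\tag{14}
$$

**Theorem 4.1.** *For a homogeneous cluster and all $n,M\ge2$:*

*(a) If $d\le cd_\star$, then*
$$1-P_e\le\exp\big(-\max\{L^{1/3},\,1/(200nd^2)\}\big).$$

*(b) If $Cd_\star\le d\le1$, then $P_e\le e^{-\mathcal E/8}\le e^{-L^{1/3}}$.*

*(c) If $Cd_\star\le d\le1/4$, then $P_e\ge e^{-C\mathcal E}$.*

*Proof.* (a) If $d<1/n$, there are almost surely no edges and $P_e=1$. Otherwise $d\le c(nS)^{-1/3}$. Put $k=\lfloor nd\rfloor\ge1$ and $\lambda=n/k^2$. Then

$$
kS/n\le c^3\lambda,\qquad n\ge\lambda\ge1/(nd^2)\ge c^{-2}L^{1/3}.
$$

For small $c$, both $\lambda$ and $n$ are large, and the integer $s$ in (14) satisfies $s\ge k$. Use the $m$ and $s$ of (14), and choose $w$ with $T_m=\min\{1,\lambda/M\}$. Except with probability at most $e^{-\lambda}$, some sequence $\mathbf x$ has $x_m\le w$. We show that such a sequence is unlikely to have a neighbor.

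A neighbor $\mathbf y$ must have $y_{m-k}\le w$. Since $h'(i/n)\ge0$ for $i<m$, equation (12) and Hölder's inequality give

$$
T_{m-k}\le E[Y^k;\,x_m\le w]\le T_m^{1-k/s}(EY^s)^{k/s}.
$$

By (14), $MT_{m-k}\le\lambda e^{O(c^3\lambda)}$.

Let $J=37k^2$. Condition on $\mathbf y$, on $x_m$, and on all $x_{jJ}$ with $jJ\le m$. Each of the $\lfloor m/J\rfloor$ intervals $(x_{(j-1)J},x_{jJ})$ contains $J-1$ independent uniform samples of $\mathbf x$. The numbers in their left halves are independent $\mathrm{Bin}(J-1,1/2)$ variables. Adjacency to $\mathbf y$ confines each number to $2k+1$ prescribed values, which has probability at most $(2k+1)/\sqrt{J-1}\le1/2$.

A union bound over ordered pairs of sequences now gives

$$
1-P_e\le e^{-\lambda}+M^2T_mT_{m-k}\,2^{-\lfloor m/J\rfloor}\le e^{-\lambda}+2\lambda^2e^{O(c^3\lambda)}2^{-\lambda/74}.
$$

For small $c$ this is at most $e^{-\lambda/200}$, which proves (a).

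(b) Suppose $nd^2>8L$. Then $\mathcal E\le2nd^2$, and (2) gives

$$
P_e\le2Me^{-nd^2/2}\le e^{-nd^2/4}\le e^{-\mathcal E/8}.
$$

Suppose instead that $nd^2\le8L$. By (5), Proposition 1 applies with $r=d/4$ and $\kappa=\mathcal E/(4L)\le3$. Hence

$$
\log P_e\le-\mathcal E/4+5A+4\log4.
$$

By (3), $A=O(C^{-3}\mathcal E)$ and $\mathcal E\ge CL^{1/3}$. For large $C$ this proves (b).

(c) Apply (11) with the parameters of (14). It gives $-\log P_e\le1+O(kS/n+k^2/n)=O(\mathcal E)$. □

The proof shows where the cube root comes from. Stepping a distance $d$ inward from the most extreme sequence finds $e^{\Theta(dS)}$ candidate neighbors. Each matches its fine fluctuations with probability $e^{-\Theta(1/(nd^2))}$. The two effects balance at $d^3\asymp1/(nS)$.

### 4.2. Exact Error Exponents

**Theorem 4.2.** *Consider a homogeneous cluster with $n\to\infty$.*

*(a) If $d\in(0,1)$ is fixed and $L/n\to R\in(0,\infty)$, then*
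$$-\tfrac1n\log P_e\to B(R,d).$$

*(b) If $L=o(n)$, $d/d_\star\to\infty$ and $nd^2/L$ is bounded, then*
$$-\log P_e=(1+o(1))\big(2nd^2+2d\sqrt{2nL}\big).$$

*Proof.* (a) Use (10) with $r=n^{-1/2}$ and $\kappa L=nB(L/n,d-2r)$. Both $A$ and $\kappa$ are bounded. Since $R>0$, near-minimizers in (4) have $p-w$ bounded away from zero. Compactness then gives $\liminf B(L/n,d-2r)\ge B(R,d)$.

Conversely, fix $0<w<p<1-d$ and use (11) with $m=\lfloor np\rfloor$ and $s=\lfloor n(p-w)\rfloor$. After division by $n$, its right side converges to the expression in braces in (4) with $\tau=d$. Taking the infimum proves (a).

(b) Use (10) with $r=4d_\star$ and $\kappa L=2n\tau^2+2\tau\sqrt{2nL}$, as (5) permits. Here $\tau\sim d$ and $\kappa$ is bounded. By (3), $A=O(d_\star S)=o(dS)$ and $dS\to\infty$. Since $S\sim\sqrt{nL}$, this gives the lower bound on $-\log P_e$.

For the upper bound, use (11) with $m=\lceil n/2\rceil$ and $s=\lceil\sqrt{nL/2}\rceil$. Both $k$ and $s$ tend to infinity and are $o(n)$, and $h'(1/2+u)\sim-4u$ as $u\to0$. The right side of (11) is therefore asymptotic to $k(L/s+2s/n)+2k^2/n$, as required. □

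### 4.3. The Threshold $1/n$

At $d=1/n$, adjacent sequences must interlace almost perfectly. Enough sequences nevertheless form a single cluster.

**Theorem 4.3.** *Consider a homogeneous cluster with $d=1/n$. If $L\le cn^2$, then $P_e\ge1-e^{-n/200}$. If $L\ge Cn^2$, then $P_e\le M^{-1/(20n)}$.*

*Proof.* If $L\le cn^2$, then $S\le(c+\sqrt c)n^2$. For small enough $c$, Theorem 4.1(a) gives the first claim.

For the second, note that $\mathbf x$ and $\mathbf y$ are adjacent whenever $x_{i-1}<y_i<x_{i+1}$ for all $i$. Let $g_i=x_{i+1}-x_i$ for $0\le i\le n$, and define

$$
\theta_i=\log\frac{g_i}{g_{i-1}},\qquad V=\sum_{i=1}^n|\theta_i|,\qquad \Psi=\sum_{i=0}^n\log g_i,\qquad V_0=\frac L{4n}.
$$

The vector $\theta\in\mathbb R^n$ has density $n!\prod_{i=0}^ng_i$.

Suppose $V(\mathbf x)>V_0$. Move each $x_i$, $1\le i\le n$, into the longer of its two adjoining spacings, by between $1/8$ and $1/4$ of that spacing. The resulting $\mathbf y$ is adjacent to $\mathbf x$. Its $i$-th spacing is at least $\frac18\max\{g_{i-1},g_i,g_{i+1}\}$, with nonexistent terms omitted. Thus, for large $C$,

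$$
\Psi(\mathbf y)\ge\Psi(\mathbf x)+V/2-(n+1)\log8>\Psi(\mathbf x).
$$

An independent sequence has this form with probability

$$
\pi=n!\,8^{-n}\prod_{i=1}^n\max\{g_{i-1},g_i\}\ge n!\,8^{-n}e^{V/2}\prod_{i=0}^ng_i.
$$

Since $M(1-\pi)^{M-1}\le1/\pi$, the probability that some sequence with $V>V_0$ has no neighbor with larger $\Psi$ is at most

$$
8^n\int_{V>V_0}e^{-V/2}\,d\theta\le64^ne^{-V_0/4}.
$$

Outside this event, every sequence is connected to one with $V\le V_0$.

Sequences with $V\le V_0$ lie in the convex set $\Omega\subset\mathbb R^n$ on which all spacings are at least $\epsilon=e^{-V_0}/(n+1)$. Tile $\mathbb R^n$ by closed cubes of side $\epsilon/3$. For large $C$, at most $(4/\epsilon)^n\le\sqrt M$ cubes meet $\Omega$. Each lies in the ordered simplex and has probability at least $(\epsilon/3)^n\ge M^{-1/2}$. They are therefore all occupied except with probability at most $\sqrt Me^{-\sqrt M}$.

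Sequences in two cubes that share a point of $\Omega$ are adjacent. Since $\Omega$ is connected, occupancy of all these cubes puts all sequences in $\Omega$ in one component. Hence, for large $C$,

$$
P_e\le64^nM^{-1/(16n)}+\sqrt Me^{-\sqrt M}\le M^{-1/(20n)}.\qquad\square
$$

## 5. COMPOSITE CLUSTERS

For $0<d_L\le1$, let $d_\dagger>d_L$ be the solution of

$$
nd_\dagger\log(d_\dagger/d_L)=L.
$$

The worst-case critical threshold has order $\min\{1,\max\{d_\star,d_\dagger\}\}$, in the following sense.

**Theorem 5.1.** *(a) If $C\max\{d_\star,d_\dagger\}\le d\le1$, every cluster of diameter at most $d_L$ has $P_e\le2e^{-\mathcal E/32}$.*

*(b) If $d\le c\min\{1,\max\{d_\star,d_\dagger\}\}$, some cluster of diameter at most $d_L$ has $P_e\ge1-e^{-cL^{1/3}}$.*

*Proof.* (a) Apply to each sequence $\mathbf x_a$ its own generating c.d.f. This produces independent uniform sequences $\mathbf u_a$. Let $\omega$ be the largest number of samples of any one $\mathbf u_a$ in an interval of length $d_L$. The generating c.d.f.s differ by at most $d_L$, so

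$$
d_{KS}(\mathbf x_a,\mathbf x_b)\le d_{KS}(\mathbf u_a,\mathbf u_b)+\omega/n.
$$

By Theorem 4.1(b), the $\mathbf u_a$ are connected at threshold $d/2$ except with probability at most $e^{-\mathcal E/32}$.

Put $j=\lfloor nd/2\rfloor\ge nd/4\ge e^2nd_\dagger$. A union bound over the sequence and the leftmost sample in the interval gives

$$
P(\omega>j)\le Mn\binom njd_L^j\le Mn\,e^{-j}(d_L/d_\dagger)^j\le ne^{-j}M^{-6}.
$$

If $L\ge n$, then $n\le M$. If $L<n$, then $nd_\star\ge(n/2)^{1/3}$, so $n\le e^{j/2}$ for large $C$. In both cases

$$
P(\omega>j)\le e^{-nd/8-5L}\le e^{-\mathcal E/16},
$$

because $\mathcal E\le2(nd+L)$. This proves (a).

(b) If $d\le cd_\star$ or $d<1/n$, a homogeneous cluster suffices. Otherwise $1/n\le d\le c\min\{1,d_\dagger\}$, so

$$
j:=\lfloor2nd\rfloor+1\le\min\{n,\,nd_\dagger/6\}.
$$

For $a=1,\dots,M$, generate $\mathbf x_a$ from $(1-d_L)U+d_L\,\mathrm{Unif}[a,a+1]$. These distributions have diameter $d_L$. Let $Z_a\sim\mathrm{Bin}(n,d_L)$ count the samples of $\mathbf x_a$ in $(a,a+1)$. No other sequence has samples there, so $\mathbf x_a$ is at distance at least $Z_a/(2n)$ from all of them. It is isolated if $Z_a\ge j$.

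If $d_\dagger\le2d_L$, then $j\le\lfloor nd_L\rfloor$, and the binomial median bound gives $P(Z_a\ge j)\ge1/2$. Otherwise, divide the $n$ trials into $j$ groups of size at least $n/(2j)$ and require a success in each. Since $1-e^{-3u}\ge u$ on $[0,1/2]$,

$$
P(Z_a\ge j)\ge(1-e^{-3d_L/d_\dagger})^j\ge(d_L/d_\dagger)^j\ge M^{-1/6}.
$$

The $Z_a$ are independent, so in both cases $1-P_e\le e^{-M^{5/6}/2}$. This proves (b). □

Since $d_L<d_\dagger\le d_L+L/n$, the worst-case critical threshold has order $d_L+n^{-1/2}L^{-1/6}$ throughout the range $L\le n^{3/7}$.

Finally, consider the full model of [1], with $K$ clusters of sizes $M_1,\dots,M_K$, a total of $M$ sequences, and inter-cluster distances at least $d_H>d$. A correct output requires each cluster to be connected, so the lower bounds on $P_e$ apply to each cluster separately. Conversely, suppose every cluster with $M_l\ge2$ satisfies the condition of Theorem 5.1(a) with $M_l$ in place of $M$. Bounding edges between clusters by (2), the overall error probability is at most

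$$
2Me^{-n(d_H-d)^2/2}+2\sum_{l:\,M_l\ge2}\exp\Big(-\frac{nd^2+d\sqrt{n\log M_l}+d\log M_l}{32}\Big).
$$

Each splitting term decreases as its cluster grows.
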